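\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mar}{\operatorname{mar}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cyc}{\operatorname{cyc}}

\begin{document}
\title{\Large\bf Composing Imperfect Feature Extractors at the Optimal Radius\\ using Joint Gating}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much adversarial resilience is lost when imperfect feature extractors are composed. Existing composition theorems protect an input only if every extractor is resilient there, and with many extractors no such input may exist. Suppose that each of $k$ arbitrary extractors withstands $\ell_p$ perturbations of size $\lambda$, except on an $\eta$ fraction of the data. We show that they can be merged into one extractor that reports every feature wherever it was resilient, and whose entire output withstands perturbations of size
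\[
\Theta\big(\lambda\,(1+\eta k)^{-\max(1/p,\;1-1/p)}\big)
\]
on 90\% of the data. Every classifier that reads this output inherits the guarantee. The constants do not depend on $p$, the input dimension or the number of labels. A matching barrier shows that no representation does better in the worst case. Thus composition costs $\sqrt{k}$ under Euclidean attacks, a larger power of $k$ under every other $\ell_p$ attack, and the full factor $k$ under $\ell_1$ and $\ell_\infty$ attacks. For Gaussian-smoothed features, we attain the $\sqrt{k}$ rate in polynomial time.
\end{abstract}

\section{Introduction}
Machine learning classifiers can be fooled by small changes to their inputs~\cite{szegedy}. Eykholt and Prakash~\cite{ep} proposed a modular defense, \textit{resilient feature engineering}. The designer builds extractors for discrete features, such as the color and shape of a road sign, and makes each one resilient. An arbitrary classifier, which we call the \textit{head}, then reads the features. An attacker who cannot change the features cannot change the decision. The head needs no special training, and the same features can serve many tasks.

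The composition theorems behind this design assume extractors that never fail. A real extractor has some inputs close to its decision boundary. If each of 1000 extractors can be attacked on 1\% of the inputs, then every input may have ten features that can be attacked. Adding features makes the representation more informative, but appears to destroy its resilience. The natural repair is to accept a smaller radius, and a union bound shows that dividing the radius by the number of features is enough. Whether the approach scales depends on whether that loss is necessary.

In this work, we answer this question for every $\ell_p$ threat model. Our method, \textit{joint gating}, leaves the extractors unchanged and places a gate after them. The gate must pass each feature that is resilient at the current input, and it may withhold the others. The key idea is to make all of these decisions \textbf{together}, in such a way that many of them change at the same few boundaries.

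We provide two main theorems. The Joint Composition Resilience theorem shows that the gate loses a factor of at most $O(k^{\max(1/p,1-1/p)})$ in the radius. The Composition Barrier theorem shows that this factor is necessary for every representation from which the features can be predicted, even with only 75\% accuracy. We then give a polynomial-time design for Euclidean attacks.

\section{Related Works}
The Serial and Parallel Composition Resilience theorems were introduced in~\cite{ep}. Eykholt \emph{et al.}~\cite{augment} extended them to extractors that are constant near only some of the inputs. Their guarantee holds on the intersection of these sets of inputs, which may be empty. Chandrasekaran \emph{et al.}~\cite{rearch} used robust features to build hierarchical classifiers.

The closest guarantee for arbitrary extractors comes from padded random partitions, which G{\l}uch and Urbanke~\cite{gu} brought to adversarial robustness. A partition into cells of diameter $\lambda$ retains all $\lambda$-resilient features at once, but loses a factor proportional to the dimension $d$, or to the doubling dimension of the data. Together with the union bound, this gives a loss of $O(\min(k,d))$. We know of no earlier dimension-free bound that is sublinear in $k$, and of no earlier determination of the optimal loss.

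Square-root laws are known when two inputs are fixed \emph{before} the randomness is drawn. One is advanced composition in differential privacy~\cite{drv}. Another is the spherical cubes theorem of Kindler, O'Donnell, Rao and Wigderson~\cite{korw}, which rounds $\R^k$ to $\Z^k$ and separates fixed points $t,t'$ with probability $O(\|t-t'\|_2)$. Our attacker sees the randomness and then searches an entire ball. This distinction matters. Euclidean partitions of bounded diameter lose $\Theta(\sqrt d)$ for pairs but $\Theta(d)$ for balls (see~\cite{naor}). Similarly, Bollob\'as \emph{et al.}~\cite{bklo} showed that the ordinary grid is the best way to cut all noncontractible cycles of the discrete $\ell_\infty$ torus by removing vertices. Our barrier uses a related expansion property of the torus. Randomized smoothing~\cite{cohen} does protect a whole ball, but only for those features whose vote is decisive at its center.

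Our proofs borrow several ideas. The squared cosine weights and shared rejection sampling come from~\cite{korw}. Merging and thinning weighted lists along a tree is familiar from sequential Monte Carlo~\cite{smc}. The insertion argument in Lemma~\ref{lem:score} is due to Kry\v{s}tof~\cite{krystof}, and in the Euclidean case Lasry--Lions regularization~\cite{ll} would serve the same purpose. Lemma~\ref{lem:envelope} combines Pr\'ekopa's theorem~\cite{prekopa} with classical facts about parallel bodies~\cite{schneider}. Compared to this work, we control the probability that a rounding cuts an arbitrary set, apply it to arbitrary nonlinear extractors, and prove that the resulting exponent is optimal for every $p$.

\section{Formal Background Definitions}
This section defines extractors and resilience, and states what a composition must retain.

\subsection{Extractors and Heads}
Inputs lie in $\R^d$ with the $\ell_p$ norm $\|\cdot\|$, where $1\le p\le\infty$. We write $B(x,\rho)$ for the closed ball, $p'$ for the conjugate exponent, and $\|\cdot\|_*$ for the dual norm. Throughout,
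\[
r=\min(p,p')\in[1,2],\qquad\text{so that}\qquad 1/r=\max(1/p,\,1-1/p).
\]
An \textbf{extractor} is a function from $\R^d$ to a countable set of labels. We take extractors to be Borel, so the events below are measurable after completion. A \textbf{head} is any function of the output of an extractor. The symbol $\bot$ is an extra label meaning that a feature is withheld.

A \textbf{random extractor} depends on a \textbf{seed}, which is drawn once and made public. After that it is an ordinary deterministic function. The letters $c$ and $C$ denote positive universal constants.

\subsection{Resilience at an Input}
An extractor $F$ is \textbf{$\rho$-resilient at $x$} if it is constant on $B(x,\rho)$. Otherwise it is \textbf{$\rho$-fragile at $x$}. This is the notion used in~\cite{augment}.

It is also what the definition in~\cite{ep} becomes when the head and the true labeling are unknown. There, $x$ is adversarial if it is misclassified and lies within $\rho$ of a correctly classified input with the same true label. If $F$ is $\rho$-resilient at $x$, this cannot happen for any head and any labeling. If $F$ is $\rho$-fragile at $x$, it happens for a suitable head and a constant labeling. For every head $G$ and every distribution of labeled inputs $(x,y)$,
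\begin{equation}\label{eq:head}
\Pr[\exists z\in B(x,\rho):G(F(z))\ne y]\le \Pr[G(F(x))\ne y]+\Pr[F\text{ is $\rho$-fragile at }x].
\end{equation}

An extractor $Q$ \textbf{preserves} $F_1,\dots,F_k$ at radius $\lambda$ if there are heads $G_i$ such that $G_i(Q(x))=F_i(x)$ whenever $F_i$ is $\lambda$-resilient at $x$.

The \textbf{composition radius} $\rho_p(k,\eta)$ is the supremum of the $\rho$ with the following property. Take any dimension, any input distribution, and any $k$ extractors that are each $1$-fragile with probability at most $\eta$. Then some extractor preserves them at radius $1$ and is $\rho$-fragile with probability at most $1/10$. Other values of $\lambda$ follow by scaling.

\section{Joint Gating}
We first present the theorems that determine the composition radius. We then describe the gate and its efficient version. All proofs are in the appendix.

\subsection{Composition Theorems}
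The Joint Composition Resilience theorem applies to arbitrary extractors, each with its own radius.

\begin{theorem}\label{thm:upper}
Let $F_1,\dots,F_k$ be extractors and let $\lambda_1,\dots,\lambda_k>0$. Let $I(x)$ be the set of $i$ such that $F_i$ is $\lambda_i$-fragile at $x$. There is a random extractor $Q=(Q_1,\dots,Q_k)$ with the following properties.
\begin{enumerate}
\item[(a)] For every seed, $x$ and $i$, we have $Q_i(x)\in\{F_i(x),\bot\}$. If $i\notin I(x)$, then $Q_i(x)=F_i(x)$.
\item[(b)] For every $x$ and every $0<\rho\le\min_i\lambda_i/3$,
\[
\Pr_{\rm seed}[Q\text{ is $\rho$-fragile at }x]\le C\rho\Big(\sum_{i\in I(x)}\lambda_i^{-r}\Big)^{1/r}.
\]
\end{enumerate}
\end{theorem}

The gate never reports an altered value, and it is built without reference to the data or the task. Only the features that are fragile at $x$ contribute to the bound. If there are none, the probability is zero, and we recover composition of perfect extractors up to a factor of 3 in the radius. Under Euclidean attacks, the contributions $1/\lambda_i$ add in quadrature. By~\eqref{eq:head}, one seed bounds the gap between adversarial and ordinary error for all heads at once.

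One might hope to do better with a representation that ignores the original extractors and only allows their values to be guessed. The Composition Barrier theorem rules this out.

\begin{theorem}\label{thm:lower}
For every $p$, $k$, $\lambda>0$ and $\eta\in(0,1]$, there are a dimension $d$, a distribution on $\R^d$, and extractors $F_1,\dots,F_k:\R^d\to\{\pm1\}$, each $\lambda$-fragile with probability at most $\eta$, such that the following holds. Let $T$ be any extractor, and let $G_1,\dots,G_k$ be heads with
\[
\frac1k\sum_{i=1}^k\Pr[G_i(T(x))=F_i(x)]\ge\frac34 .
\]
Then $T$ is $\rho$-fragile with probability at least $1/4$ for every $\rho\ge 202\,\lambda/(\eta k^{1/r})$.
\end{theorem}

There is no limit on the size of $T$ or on the length of its output. For $p\ge2$, the example has dimension at most $2k$ and each extractor is the sign of one coordinate. For $p<2$, its dimension is exponential in $k$. Together, the two theorems give the composition radius for all values of the parameters.

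\begin{theorem}\label{thm:law}
For all $1\le p\le\infty$, $k\ge1$ and $0\le\eta\le1$,
\[
c\,(1+\eta k)^{-\max(1/p,\,1-1/p)}\;\le\;\rho_p(k,\eta)\;\le\; C\,(1+\eta k)^{-\max(1/p,\,1-1/p)}.
\]
\end{theorem}

The scalability of resilient feature engineering therefore depends on the threat model. Against $\ell_1$ and $\ell_\infty$ attacks, the union bound is optimal up to a constant. For every $p$ in between it can be beaten by a power of $k$, and the gain is largest at $p=2$.

\subsection{Basic Design}
Joint gating has four steps:
\begin{enumerate}
\item For each extractor, form a smooth score that equals 2 far from its decision boundary and 0 close to it.
\item Round the vector of all $k$ scores at once, moving each coordinate by less than 1.
\item Report a feature if its rounded score exceeds 1, and report $\bot$ otherwise.
\item Pass the result to any head.
\end{enumerate}

Consider the road signs of~\cite{ep}, with an extra extractor for the direction of an arrow. On a faded Left Turn Ahead sign, color and shape may be resilient while the arrow is borderline. The gate may output (Yellow, Diamond, Left) or (Yellow, Diamond, $\bot$). A head that lists the consistent signs then returns one turn sign or both. Either answer is acceptable, provided that the attacker cannot switch between them. With $n$ borderline features and a separate random threshold for each, the attacker has $n$ opportunities, each of probability about $\rho/\lambda$. Under Euclidean attacks, joint rounding reduces the total from $O(n\rho/\lambda)$ to $O(\sqrt n\,\rho/\lambda)$.

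Step 2 takes polynomial time. For arbitrary extractors, we only prove that the scores in step 1 exist. Under Euclidean attacks, Gaussian smoothing supplies scores that can be estimated by sampling. This gives an efficient design, which also accepts real-valued features. We count arithmetic and elementary functions of real numbers at unit cost.

\begin{theorem}\label{thm:efficient}
Let $p=2$, let $\Phi:\R^d\to[0,1]^k$ be Borel, and let $\bar\Phi(x)=\E\,\Phi(x+\sigma\zeta)$, where $\sigma>0$ and $\zeta$ is standard Gaussian. Let $\alpha,\beta,\varepsilon\in(0,1)$ and $\rho=\varepsilon\alpha\sigma/(800\sqrt k)$. There is an algorithm, using a public seed and fresh sampling noise, with the following properties.
\begin{enumerate}
\item[(a)] For every seed and input $z$, with probability at least $1-\beta$ over the noise, the output is within $2\alpha$ of $\bar\Phi(z)$ in every coordinate.
\item[(b)] For every $x$, with probability at least $1-\varepsilon$ over the seed, there is one vector $q$ such that every input in $B(x,\rho)$ produces exactly $q$ with probability at least $1-\beta$ over the noise.
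\item[(c)] It evaluates $\Phi$ at $O(k^2\alpha^{-2}\varepsilon^{-2}\log(2k/\beta))$ noisy copies of the input, averages the results, and performs $O(k^5\log^2(2k))$ further operations in expectation.
\end{enumerate}
\end{theorem}

For example, take $k$ binary classifiers and $\alpha=1/8$. With probability at least $1-\beta$, thresholding the output at $1/2$ reproduces every smoothed prediction whose vote share exceeds $3/4$. The whole vector, including the predictions with indecisive votes, is stable at radius $\Omega(\varepsilon\sigma/\sqrt k)$.

\section{Conclusion and Future Work}
We have determined, up to universal constants, the radius at which imperfect feature extractors can be composed under any $\ell_p$ attack. Joint gating attains this radius, and no other representation improves on it in the worst case.

Two problems remain. The first is the role of the dimension when $p<2$. Our barrier uses exponentially many coordinates in that range, and a better rate may be possible when $d$ is polynomial in $k$.

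The second is practicality. Our constants are large, and the running time is a polynomial of high degree. The efficient design also guarantees resilience with high probability over the seed, without identifying the inputs at which it fails. A fast gate that issues a certificate for each input would be a useful next step.

\appendix
\section{Formal Proofs}
We first construct the rounding and the scores, and then prove the four theorems. We use the following standard results, together with the inequalities of Pinsker and Hoeffding.
\begin{itemize}
\item Marginals of log-concave functions are log-concave~\cite{prekopa}. A log-concave probability density is at most $Ae^{-b\|x\|_2}$ for some $A,b>0$.
\item Let $h_Z(n)=\max_{z\in Z}\langle n,z\rangle$. For a full-dimensional polytope $S$ and a compact convex set $Z$, the volume $|S+sZ|$ is a polynomial in $s\ge0$ with nonnegative coefficients. Its linear coefficient is $\sum_F|F|\,h_Z(n_F)$, where $F$ ranges over the facets of $S$ and $n_F$ is the outer unit normal~\cite[Section 5.1]{schneider}.
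\item If $2\le q<\infty$, $\|x\|_q=1$, and $j$ is the derivative of the norm at $x$, then $\|x+h\|_q^2\le1+2j(h)+(q-1)\|h\|_q^2$. This is the 2-uniform smoothness of $\ell_q$ (see~\cite{bcl}).
\end{itemize}

\subsection{Rounding a Whole Set}
Call a random vector $\xi\in\R^k$ \textbf{admissible} if $\E\xi_i^2\le1$ for all $i$ and its law is unchanged when the sign of any one coordinate is flipped. The \textbf{width} of a nonempty bounded set $K\subset\R^k$ is
\[
\omega(K)=\sup_{\xi\text{ admissible}}\ \E\sup_{t,t'\in K}\langle\xi,t-t'\rangle .
\]

\begin{lemma}\label{lem:round}
There is a random map $R:\R^k\to\R^k$, with countable range for each seed, such that $\|R(t)-t\|_\infty<1$ for all $t$, and for every nonempty bounded $K$,
\[
\Pr[R\text{ is not constant on }K]\le100\,\omega(K).
\]
The seed consists of $O(k\log^2(2k))$ uniform real numbers. If $\omega(K)\le1/100$, the maximum over $t\in K$ of the time to compute $R(t)$ has expectation $O(k^5\log^2(2k))$.
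\end{lemma}

The following lemma lets us pass from infinitesimal perturbations to a whole set.

\begin{lemma}\label{lem:envelope}
Let $P$ be a $C^1$ log-concave probability density on $\R^n$, and let $Z=-Z$ be nonempty, compact and convex. Suppose $h_Z(\nabla P(x))\le Ae^{-b\|x\|_2}$ for some $A,b>0$. Put
\[
P^+(x)=\max_{h\in Z}P(x+h),\qquad P^-(x)=\min_{h\in Z}P(x+h),\qquad \chi=\int h_Z(\nabla P).
\]
Then $\int P^+\le e^\chi$ and $\int(P^+-P^-)\le2(e^\chi-1)$.
\end{lemma}

\begin{proof}
The function $(x,s)\mapsto\max_{h\in sZ}P(x+h)$ is log-concave on $\R^n\times[0,\infty)$, because $\{(h,s):h\in sZ\}$ is convex. Its integral $J(s)$ over $x$ is finite, and is log-concave by Pr\'ekopa's theorem. We have $J(0)=1$. For $s\le1$, the difference quotient of the integrand at $s=0$ lies between $0$ and the integrable function $\max_{h\in Z}h_Z(\nabla P(x+h))$. Dominated convergence gives $J'(0+)=\chi$. Hence $\int P^+=J(1)\le e^\chi$.

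It remains to show that $\int P^++\int P^-\ge2$. Let $S=\{P\ge l\}$ with $l>0$, a compact convex set. The corresponding level sets of $P^+$ and $P^-$ are $S+Z$ and $S\ominus Z=\{x:x+Z\subset S\}$. So it suffices to prove
\begin{equation}\label{eq:erosion}
|S+Z|+|S\ominus Z|\ge2|S|.
\end{equation}
The left side is monotone in $S$. Approximating from inside, we may assume that $S$ is a full-dimensional polytope.

For each facet $F$, choose $v_F\in Z$ with $\langle v_F,n_F\rangle=h_Z(n_F)$. Given $x\in S\setminus(S\ominus Z)$, let $s<1$ be maximal with $x+sZ\subset S$. Some facet inequality is tight for $x+sZ$, and for that facet $x+sv_F\in F$. Thus the prisms $F-[0,1]v_F$ cover $S\setminus(S\ominus Z)$. It follows that
\[
|S|-|S\ominus Z|\le\sum_F|F|\,h_Z(n_F)\le|S+Z|-|S|,
\]
which is~\eqref{eq:erosion}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
By appending zero coordinates, assume $k=2^D$ with $D\ge1$. Set
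\[
m=\lceil D/2\rceil+1\ge2,\qquad N=k4^m\le8k^2,\qquad \varphi(z)=\cos^2(\pi z/2)\,\mathbf 1[|z|\le1].
\]

\textbf{One round.} Take a complete binary tree whose leaves are the $k$ coordinates. Each node has a countable set of \emph{candidates}, and each candidate $a$ has a weight $w_a(t)$.

At leaf $i$, draw $\theta_i$ uniformly from $[0,1)$. A candidate is an integer $y$. Its center is $\theta_i+y$ and its weight is $\varphi(t_i-\theta_i-y)$. These weights sum to 1.

At an internal node $v$, a candidate is a triple $a=(a_0,a_1,j)$, where $a_0,a_1$ are candidates of the two children and $j\ge0$ is an integer. Thus $a$ is an integer vector with one entry for each node of the subtree. Its center is the concatenation of the centers of $a_0$ and $a_1$. Let $H_v(a)=b_0+\langle b,a\rangle\bmod1$, where $b_0$ and the entries of $b$ are uniform on $[0,1)$ and are drawn independently for each node. The values $H_v(a)$ are uniform and pairwise independent. We discard the null set of seeds for which one of them is zero. Define
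\begin{equation}\label{eq:weight}
u_a=\log(j+H_v(a)),\qquad
w_a=\frac{\big(\log(Nw_{a_0}w_{a_1})-u_a\big)_+^m}{m!\,N},
\end{equation}
with $w_a=0$ if $w_{a_0}w_{a_1}=0$. For each $t$, finitely many candidates have positive weight.

Take one more independent hash $H_*$ of the same kind. For a root candidate $a$ and an integer $j\ge0$, the pair $(a,j)$ is \emph{accepted at $t$} if $j+H_*(a,j)<w_a(t)$.

\textbf{The map.} Run $\lceil4\log k\rceil$ independent rounds. In the first round that accepts a pair at $t$, take the lexicographically first accepted pair and output the center of its candidate. If no round accepts, output $\theta'+\lfloor t-\theta'\rfloor$, where $\theta'$ is an independent uniform point of $[0,1)^k$. A root candidate of positive weight has positive weight at every leaf, so $\|R(t)-t\|_\infty<1$ in both cases.

\textbf{A round accepts with probability at least $1/4$.} Fix $t$, and let $W_v$ be the total weight at node $v$. For $w\ge0$, put $g_w(U)=(\log(Nw/U))_+^m/(m!\,N)$. Substituting $U=Nwe^{-s}$ gives
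\[
\int_0^\infty g_w=w,\qquad\int_0^\infty g_w^2=\binom{2m}{m}\frac wN\le\frac wk .
\]
Condition on the seeds strictly below $v$, and call its children $v_0,v_1$. By pairwise independence, $W_v$ has conditional mean $W_{v_0}W_{v_1}$ and conditional variance at most $W_{v_0}W_{v_1}/k$. The two subtrees are independent, so $\E W_v=1$ and
\[
\E W_v^2\le\E W_{v_0}^2\,\E W_{v_1}^2+1/k\le(1+1/k)\,\E W_{v_0}^2\,\E W_{v_1}^2 .
\]
At the root, $\E W^2\le(1+1/k)^{k-1}\le e$. Given the tree, the number $X$ of accepted pairs has mean $W$ and variance at most $W$. Therefore $\Pr[X>0]\ge(\E X)^2/\E X^2\ge1/(e+1)>1/4$.

\textbf{The associated density.} The weight of a root candidate is a fixed function $w(z,u)$. Here $z\in\R^k$ is $t$ minus the center, and $u\in\R^{k-1}$ lists the values $u_a$ used at the internal nodes. For a fixed candidate, $(z,(e^{u_v})_v)$ is uniform on a unit cube. As the candidate varies, these cubes tile $\R^k\times(0,\infty)^{k-1}$. Hence, for every measurable $\Psi\ge0$,
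\begin{equation}\label{eq:campbell}
\E\sum_a\Psi(z(a),u(a))=\int\Psi(z,u)\,e^{\sum_vu_v}\,dz\,du .
\end{equation}

Put $P(z,u)=w(z,u)e^{\sum_vu_v}$. Write $w_v$ for the weight at node $v$ as a function of $(z,u)$, and let
\[
s_v=\log(Nw_{v_0}w_{v_1})-u_v .
\]
The function $\varphi$ is log-concave. If $w_{v_0}$ and $w_{v_1}$ are log-concave, then $s_v$ is concave, so $w_v=(s_v)_+^m/(m!\,N)$ is log-concave. Thus $P$ is log-concave. It is $C^1$ because $\varphi$ is $C^1$ and $m\ge2$.

Let $\gamma(s)=s^me^{-s}/m!$ for $s>0$. Where $P>0$, equation~\eqref{eq:weight} gives $w_ve^{u_v}=w_{v_0}w_{v_1}\gamma(s_v)$, and so
\[
P=\prod_i\varphi(z_i)\prod_v\gamma(s_v).
\]
The change of variables $(z,u)\mapsto(z,s)$ is triangular, has Jacobian $\pm1$, and maps $\{P>0\}$ onto $(-1,1)^k\times(0,\infty)^{k-1}$. So $P$ is a probability density, under which the $z_i$ and $s_v$ are independent with densities $\varphi$ and $\gamma$. Differentiating with $u$ fixed,
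\[
\xi_i:=\frac{\partial\log P}{\partial z_i}=\frac{\varphi'(z_i)}{\varphi(z_i)}\prod_{v\text{ above }i}\frac m{s_v}.
\]
We have $\int(\varphi')^2/\varphi=\pi^2$ and $\int(m/s)^2\gamma(s)\,ds=m/(m-1)$. Thus
\[
\E\xi_i^2=\pi^2\Big(\frac m{m-1}\Big)^D\le\pi^2e^2<81 .
\]
Replacing $z_i$ by $-z_i$ preserves $P$ and flips only $\xi_i$. Therefore $\xi/9$ is admissible.

Each of $\varphi$, $|\varphi'|$ is bounded by a multiple of $\sqrt\varphi$. Since $m\ge2$, each of $\gamma$, $(m/s)\gamma$ is bounded by a multiple of $\sqrt\gamma$. So $|\partial P/\partial z_i|$ is bounded by a multiple of $\sqrt P$, and it decays exponentially, as Lemma~\ref{lem:envelope} requires.

\textbf{The probability of cutting $K$.} We may assume $\omega=\omega(K)\le1/100$. Fix $t_0\in K$, and let $Z$ be the closed convex hull of $K-K$. Let $w_a^+$ and $w_a^-$ be the maximum and minimum of $w_a$ on $t_0+Z\supset K$. Apply Lemma~\ref{lem:envelope} to $P$ and $Z\times\{0\}$. Here $\chi=\E h_Z(\xi)\le9\omega$.

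Call a round \emph{bad} if its set of accepted pairs is not the same at all points of $K$. In a bad round, some pair satisfies $w_a^-\le j+H_*(a,j)<w_a^+$. By~\eqref{eq:campbell}, the expected number of such pairs is
\[
\E\sum_a(w_a^+-w_a^-)=\int(P^+-P^-)\le2(e^{9\omega}-1)\le19\omega .
\]

Call a round \emph{reached} if no earlier round accepts at $t_0$. Round $n$ is reached with probability at most $(3/4)^{n-1}$, independently of whether it is bad. So some reached round is bad with probability at most $76\omega$. Otherwise $R$ is constant on $K$, unless no round accepts at $t_0$ and the fallback grid cuts $K$. The first of these events has probability at most $1/k$. Each coordinate projection of $K$ has diameter at most $\omega$, as we see by taking $\xi=\pm e_i$. So the second, independent, event has probability at most $k\omega$. The total is at most $77\omega$.

\textbf{Running time.} At each node, list the candidates of positive weight by trying every pair from the children's lists and every $j\le Nw_{a_0}w_{a_1}$. Let $W_v^+=\sum_aw_a^+$, and let $L_v$ count the candidates of $v$ with $w_a^+>0$. The density argument applies equally to each subtree, so $\E W_v^+\le e^{9\omega}$. We have $L_v\le3$ at a leaf. At an internal node, $w_a^+>0$ implies $j+H_v(a)<Nw_{a_0}^+w_{a_1}^+$, so $\E L_v\le N\,\E W_{v_0}^+\,\E W_{v_1}^+=O(N)$.

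For every $t\in K$, the number of triples tried at $v$ is at most $L_{v_0}L_{v_1}+NW_{v_0}^+W_{v_1}^+$. By independence, this has expectation $O(N^2)$. Each triple takes time proportional to the size of the subtree. The acceptance step tries at most $L_{\rm root}+W_{\rm root}^+$ pairs. A round therefore has expected maximum cost $O(N^2k\log k)$ and uses $O(k\log k)$ random numbers. There are $O(\log k)$ rounds.
\end{proof}

\subsection{Smooth Scores}
The exponent $r$ appears because the norm and its dual both satisfy the following inequality.

\begin{lemma}\label{lem:smooth}
Let $q\in\{p,p'\}$. For each $x$ there is a linear functional $J_x$ such that, for all $h$,
\[
\|x+h\|_q^r\le\|x\|_q^r+J_x(h)+8\|h\|_q^r .
\]
Consequently, for any admissible $\xi$ and any linear functionals $g_i$,
\begin{equation}\label{eq:type}
\E\Big\|\sum_i\xi_ig_i\Big\|_*\le8\Big(\sum_i\|g_i\|_*^r\Big)^{1/r}.
\end{equation}
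\end{lemma}

\begin{proof}
If $r=1$, take $J_x=0$. If $1<q\le2$, then $q=r$. The derivative of $|a|^r$ changes by at most $2r|b|^{r-1}$ between $a$ and $a+b$. Integrating and summing over coordinates gives the claim with constant 2.

Let $2<q<\infty$, so that $r-1=1/(q-1)$. The case $x=0$ is trivial, and by homogeneity we may take $\|x\|_q=1$. Let $j$ be the derivative of the norm at $x$, let $t=\|h\|_q$, and let $\Gamma=\|x+h\|_q^r-1-rj(h)$. By 2-uniform smoothness and the concavity of $a\mapsto a^{r/2}$, we have $\Gamma\le(q-1)t^2$. By the triangle inequality and the scalar case, $\Gamma\le(1+t)^r-1+rt\le4t+2t^r$. Note that $(q-1)^{r-1}\le e^{1/e}<3/2$. If $t\le1/(q-1)$, the first bound gives $\Gamma\le\frac32t^r$. Otherwise $t\le\frac32t^r$, and the second bound gives $\Gamma\le8t^r$.

For~\eqref{eq:type}, condition on $|\xi_1|,\dots,|\xi_k|$, which leaves independent uniform signs. Add the terms one at a time, using the inequality with $q=p'$. Each linear term has mean zero, so $\E\|\sum_i\xi_ig_i\|_*^r\le8\sum_i\E|\xi_i|^r\|g_i\|_*^r$. Finish with $\E|\xi_i|^r\le1$ and Jensen's inequality.
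\end{proof}

\begin{lemma}\label{lem:score}
Let $A^0,A^1\subset\R^d$ be at distance at least $\Delta>0$. There is a continuous $f:\R^d\to[0,1]$ with $f=0$ on $A^0$ and $f=1$ on $A^1$, such that each $x$ has a linear functional $g_x$ satisfying
\[
\|g_x\|_*\le33/\Delta,\qquad|f(x+h)-f(x)-g_x(h)|\le32(\|h\|/\Delta)^r\quad\text{for all }h.
\]
\end{lemma}

\begin{proof}
Scale so that $\Delta=1$. If a set is empty, take $f$ constant. If $r=1$, take $f=\min(1,\dist(\cdot,A^0))$ and $g_x=0$.

Let $r>1$. We use the insertion argument of~\cite{krystof}. Call a function $U$ \emph{semiconcave} if, for all $x,h$ and $t\in[0,1]$,
\[
tU(x+(1-t)h)+(1-t)U(x-th)\le U(x)+32t(1-t)\|h\|^r.
\]
Call it \emph{semiconvex} if $-U$ is semiconcave. Semiconcavity is preserved by translations, convex combinations, adding constants and finite-valued infima. By Lemma~\ref{lem:smooth}, the function $2\|\cdot\|^r$ is semiconcave. So
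\[
U=\min\big(1,\,2\dist(\cdot,A^0)^r\big),\qquad V=\max\big(0,\,1-2\dist(\cdot,A^1)^r\big)
\]
are semiconcave and semiconvex, respectively. The two distances sum to at least 1, so their $r$th powers sum to at least $1/2$. Hence $V\le U$.

Let $f$ be the supremum of all semiconvex functions that are at most $U$. Then $f$ is semiconvex and $V\le f\le U$, so $f$ takes the required values. For fixed $h$ and $t$, the function
\[
x\mapsto tf(x+(1-t)h)+(1-t)f(x-th)-32t(1-t)\|h\|^r
\]
is semiconvex. It is at most $U$, because $f\le U$ and $U$ is semiconcave. It is therefore at most $f$. This says that $f$ is also semiconcave, and so
\begin{equation}\label{eq:twosided}
|tf(x+h)+(1-t)f(x)-f(x+th)|\le32t\|h\|^r .
\end{equation}

Fix $x$, and put $D_s(h)=(f(x+sh)-f(x))/s$. Applying~\eqref{eq:twosided} to $sh$ gives
\[
|D_s(h)-D_{st}(h)|\le32s^{r-1}\|h\|^r\qquad(0<t\le1).
\]
So $g_x(h)=\lim_{s\downarrow0}D_s(h)$ exists, and $|D_1(h)-g_x(h)|\le32\|h\|^r$. The function $g_x$ is positively homogeneous. The midpoint case of~\eqref{eq:twosided}, between $x+2sh$ and $x+2sh'$, gives $D_s(h+h')-D_{2s}(h)-D_{2s}(h')=O(s^{r-1})$. So $g_x$ is additive, and hence linear. If $\|h\|=1$, then $|g_x(h)|\le|D_1(h)|+32\le33$. Continuity follows from the two bounds.
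\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Define the margin $\mar_i(x)=\inf\{\|z-x\|:F_i(z)\ne F_i(x)\}$. If $F_i$ is constant, it is infinite. Otherwise it is 1-Lipschitz: two points with the same label measure their distance to the same set, and two points with different labels both have margin at most their distance. Hence the sets
\[
A_i^0=\{\mar_i\le\lambda_i/3\},\qquad A_i^1=\{\mar_i\ge2\lambda_i/3\}
\]
are at distance at least $\Delta_i=\lambda_i/3$. Let $f_i$ be given by Lemma~\ref{lem:score}, let $f=(f_1,\dots,f_k)$, and let $R$ be given by Lemma~\ref{lem:round}. Define
\[
Q_i(x)=\begin{cases}F_i(x)&\text{if }R(2f(x))_i>1,\\ \bot&\text{otherwise.}\end{cases}
\]
Since $R$ moves each coordinate by less than 1, feature $i$ is always reported on $A_i^1$ and never on $A_i^0$. If $i\notin I(x)$, then $\mar_i(x)\ge\lambda_i$, which proves (a).

For (b), fix $x$ and $\rho$, and let $K=2f(B(x,\rho))$. Suppose $R$ is constant on $K$. Then the same features are reported throughout the ball. Each reported feature has $\mar_i(x)>\lambda_i/3\ge\rho$, so it is constant on the ball. Thus $Q$ is $\rho$-resilient at $x$. It remains to bound $\omega(K)$.

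Put $\tau=(\sum_{i\in I(x)}(\rho/\Delta_i)^r)^{1/r}$. We may assume $\tau\le1$, since otherwise (b) is trivial for $C\ge3$. If $i\notin I(x)$, then $B(x,\rho)\subset A_i^1$, so $f_i$ is constant on the ball. For $i\in I(x)$, let $g_i$ be the functional of $f_i$ at $x$. For any admissible $\xi$, Lemma~\ref{lem:score} and~\eqref{eq:type} give
\begin{align*}
\E\sup_{\|h\|\le\rho}\Big|\sum_i\xi_i\big(f_i(x+h)-f_i(x)\big)\Big|
&\le\rho\,\E\Big\|\sum_{i\in I(x)}\xi_ig_i\Big\|_*+32\sum_{i\in I(x)}\E|\xi_i|\,(\rho/\Delta_i)^r\\
&\le264\tau+32\tau^r\le296\tau .
\end{align*}
Therefore $\omega(K)\le4\cdot296\tau$, and Lemma~\ref{lem:round} proves (b).\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $M\ge2$ be even. Define $\psi:\Z_M\to\{\pm1\}$ to be $+1$ on $\{0,\dots,M/2-1\}$ and $-1$ elsewhere. We first show that a measure on the torus must expand if it carries information about many of the signs $\psi(a_i)$.

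\begin{lemma}\label{lem:expand}
Let $\nu:\Z_M^k\to[0,\infty)$ be nonzero. Put $\nu^+(a)=\max_{s\in\{0,1\}^k}\nu(a-s)$, and define the biases $b_i=\sum_a\nu(a)\psi(a_i)/\sum_a\nu(a)$. Then
\[
\sum_a\nu^+(a)\ge\exp\Big(\frac{\|b\|_2^2}{2M}\Big)\sum_a\nu(a).
\]
\end{lemma}

\begin{proof}
Consider first a probability vector $\tilde q$ on $\Z_M$ with bias $\tilde b$. Pairing antipodal points shows that $|\tilde b|\le\frac M2(\max\tilde q-\min\tilde q)$. Therefore
\begin{equation}\label{eq:cycle}
\sum_t\max(\tilde q(t),\tilde q(t-1))=1+\frac12\sum_t|\tilde q(t)-\tilde q(t-1)|\ge1+\frac{2|\tilde b|}M\ge e^{\tilde b^2/M}.
\end{equation}

We now use induction on $k$, the case $k=0$ being trivial. Normalize $\nu$ to be a probability vector, and let $q$ be the law of $a_1$. For $q(t)>0$, let $b_i(t)$ be the biases conditional on $a_1=t$, and put $g(t)=\sum_{i\ge2}b_i(t)^2/(2M)$. Put $g(t)=0$ otherwise. Let $\Lambda=\sum_tq(t)e^{g(t)}$ and $\tilde q=qe^g/\Lambda$. The induction hypothesis and~\eqref{eq:cycle} give
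\[
\sum_a\nu^+(a)\ge\sum_t\max_{s\in\{0,1\}}q(t-s)e^{g(t-s)}\ge\Lambda e^{\tilde b^2/M}.
\]
By the inequalities of Jensen and Pinsker,
\[
\log\Lambda=\E_qg+\mathrm{KL}(q\,\|\,\tilde q)\ge\sum_{i\ge2}\frac{b_i^2}{2M}+\frac{(b_1-\tilde b)^2}2 .
\]
Since $M\ge2$, we have $(b_1-\tilde b)^2/2+\tilde b^2/M\ge b_1^2/(2M)$, which completes the induction.
\end{proof}

By scaling, we may choose any convenient value of $\lambda$. We may also assume that the heads take values in $\{\pm1\}$.

\textbf{Few features.} Suppose $k<32$. Use the uniform distribution on the two points $\pm3\lambda/2\in\R$, and let every $F_i$ be the sign function. No feature is $\lambda$-fragile at either point. Accuracy above $1/2$ forces $T$ to distinguish the points, so $T$ is $3\lambda$-fragile at both. This suffices, because $202/(\eta k^{1/r})>3$.

\textbf{The common argument.} Suppose $k\ge32$, and set $M=2\lceil k/32\rceil$, so that $k/16\le M\le k/8$. We will construct a finite set $\mathcal X\subset\R^d$, with the uniform distribution, and a map $a:\mathcal X\to\Z_M^k$ such that:
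\begin{enumerate}
\item[(i)] $F_i(x)=\psi(a_i(x))$ on $\mathcal X$, and $F_i$ is $\lambda$-fragile with probability at most $\eta$;
\item[(ii)] for each $s\in\{0,1\}^k$ there is a bijection $\pi_s$ of $\mathcal X$ with $a(\pi_sx)=a(x)+s$ and $\|\pi_sx-x\|\le202\lambda/(\eta k^{1/r})$.
\end{enumerate}

Assume this for now, and let $\varepsilon$ be the probability that $T$ is $\rho$-fragile. For each label $y$ of $T$, let
\[
\nu_y(a)=\Pr[T\text{ is $\rho$-resilient at }x,\ T(x)=y,\ a(x)=a].
\]
Omit the labels with $\nu_y=0$. Let $m_y$ be the total mass of $\nu_y$ and $b_y$ its vector of biases, so that $\sum_ym_y=1-\varepsilon$.

If $T$ is $\rho$-resilient at $x$, then $T(\pi_sx)=T(x)$. As $\pi_s$ preserves the distribution,
\[
\Pr[T(x)=y,\ a(x)=a]\ge\nu_y(a-s)\qquad\text{for every }s.
\]
Maximize over $s$, sum over $a$ and $y$, and apply Lemma~\ref{lem:expand}. This gives $1\ge\sum_ym_y(1+\|b_y\|_2^2/(2M))$, that is, $\sum_ym_y\|b_y\|_2^2\le2M\varepsilon$. The accuracy assumption and the Cauchy--Schwarz inequality now give
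\[
\frac12\le\frac1k\sum_i\E[F_i(x)G_i(T(x))]\le\varepsilon+\sum_ym_y\frac{\|b_y\|_1}k\le\varepsilon+\sqrt{\frac{2M\varepsilon}k}\le\varepsilon+\frac{\sqrt\varepsilon}2 .
\]
Hence $\varepsilon\ge1/4$.

\textbf{The construction for $p\ge2$.} For $a\in\Z_M^k$, let $\theta_i=2\pi(a_i+\frac12)/M$. Represent $a$ by the point $(\cos\theta_i,\sin\theta_i)_{i\le k}\in\R^{2k}$. Let $F_i$ be the sign of the $i$th sine coordinate, and let $\lambda=\eta/2$.

The distance from $\theta_i$ to $\pi\Z$ has the form $(2j+1)\pi/M$, and each $j\ge0$ arises from at most four residues. For such a residue, $|\sin\theta_i|\ge2(2j+1)/M$. Fragility requires $|\sin\theta_i|\le\lambda$, which allows at most $\lambda M/2$ values of $j$. Its probability is therefore at most $2\lambda=\eta$, proving (i).

Let $\pi_s$ add $s$ to $a$. Each planar block moves by at most $2\pi/M$ in $\ell_2$, and hence in $\ell_p$. The total movement is at most
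\[
2\pi k^{1/p}/M\le32\pi k^{-1/r}=64\pi\lambda/(\eta k^{1/r}).
\]
Since $64\pi<202$, this proves (ii).

\textbf{The construction for $p<2$.} Here we give each move $s$ its own coordinate. Let $\cyc$ be the cyclic distance on $\Z_M$. Define $\iota:\Z_M\to\{0,1\}^{M/2}$ by $\iota(t)_j=\mathbf1[\psi(t-j)=1]$ for $0\le j<M/2$. Going from $t$ to $t+1$ flips only the bit with $j\equiv t+1\pmod{M/2}$. So $\iota$ carries cyclic distance to Hamming distance.

For $u=(u_s)_{s\in\{0,1\}^k}$ with entries in $\Z_M$, put
\[
x(u)=(\iota(u_s))_s,\qquad a(x(u))=\sum_su_s\,s\bmod M,
\]
and let $\mathcal X$ be the set of all points $x(u)$. For every $i$,
\begin{equation}\label{eq:lift}
\|x(u)-x(u')\|^p=\sum_s\cyc(u_s,u'_s)\ge\cyc\big(a_i(x(u)),a_i(x(u'))\big).
\end{equation}
Define $F_i(z)=\psi(a_i(x))$, where $x$ is the nearest point of $\mathcal X$ to $z$, with ties broken in a fixed order. Choose $\lambda$ so that $(2\lambda)^p=\eta M/4$.

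If $F_i$ is $\lambda$-fragile at $x\in\mathcal X$, then some point of $\mathcal X$ within $2\lambda$ of $x$ has the opposite sign. By~\eqref{eq:lift}, $a_i(x)$ is then within cyclic distance $\eta M/4$ of the opposite half of $\Z_M$. At most $\eta M$ residues have this property, and $a_i(x)$ is uniform. This proves (i).

Let $\pi_s$ add 1 to $u_s$. It adds $s$ to $a$ and moves the input by exactly 1. Since $r=p$ and $1/\lambda=2(4/(\eta M))^{1/p}\le128/(\eta k^{1/p})$, this proves (ii).\qed

\subsection{Proof of Theorem~\ref{thm:law}}
For the lower bound on $\rho_p(k,\eta)$, apply Theorem~\ref{thm:upper} with all $\lambda_i=1$. For every seed, $Q$ preserves the extractors. Since $\E_x|I(x)|\le\eta k$, Jensen's inequality gives, for $\rho\le1/3$,
\[
\E_{\rm seed}\Pr_x[Q\text{ is $\rho$-fragile at }x]\le C\rho\,\E_x|I(x)|^{1/r}\le C\rho(\eta k)^{1/r}.
\]
For $\rho=c(1+\eta k)^{-1/r}$ with $c$ small, some seed makes the probability at most $1/10$.

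For the upper bound, the two-point example above works for every $k$ and $\eta$, and gives $\rho_p(k,\eta)\le3$. This suffices when $\eta k\le4$. Otherwise put
\[
J=\lceil1/\eta\rceil,\qquad n=\lfloor k/J\rfloor\ge\eta k/2-1\ge(1+\eta k)/8 .
\]
Take the example of Theorem~\ref{thm:lower} with $n$ features, radius 1 and fragility probability $1/4$. Add a coordinate $z_0$, and place a copy of the distribution, with mass $1/J$, on each hyperplane $z_0=10j$ for $1\le j\le J$. Form $J$ groups of $n$ extractors. Group $j$ acts as in the example on the slab $|z_0-10j|\le2$, and is constant elsewhere. Any remaining extractors are constant. Each extractor is 1-fragile with probability at most $1/J\le\eta$.

An extractor that preserves them predicts group $j$ with accuracy at least $3/4$ on copy $j$. Apply Theorem~\ref{thm:lower} to its restriction to each hyperplane. For $\rho\ge808\,n^{-1/r}$, it is $\rho$-fragile on at least a quarter of every copy. Hence $\rho_p(k,\eta)\le808\,n^{-1/r}\le C(1+\eta k)^{-1/r}$.\qed

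\subsection{Proof of Theorem~\ref{thm:efficient}}
Let $\delta=\varepsilon\alpha/(400k)$. On input $z$, average $\Phi$ over $\lceil\delta^{-2}\log(2k/\beta)\rceil$ independent noisy copies of $z$ to obtain $\hat\Phi$. Output $\alpha R(\hat\Phi/\alpha)$, where $R$ is the map of Lemma~\ref{lem:round}.

By Hoeffding's inequality, $\|\hat\Phi-\bar\Phi(z)\|_\infty\le\delta$ with probability at least $1-\beta$. Rounding adds an error of less than $\alpha$, which proves (a). The time bound of Lemma~\ref{lem:round}, applied to a single point, proves (c).

For (b), fix $x$ and put
\[
K=\alpha^{-1}\big(\bar\Phi(B(x,\rho))+[-\delta,\delta]^k\big).
\]
If $R$ is constant on $K$, then all inputs in the ball produce the same output whenever their estimate is within $\delta$. By Lemma~\ref{lem:round}, it suffices to show that $\omega(K)\le\varepsilon/100$.

For $\|h\|_2\le\rho$, let $L_h(\zeta)=\exp\big(\langle h,\zeta\rangle/\sigma-\|h\|_2^2/(2\sigma^2)\big)$ be the Gaussian likelihood ratio. Since $\rho\le\sigma$,
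\[
\bar\Phi(x+h)-\bar\Phi(x)=\E_\zeta\big[\Phi(x+\sigma\zeta)(L_h-1)\big],\qquad
\E_\zeta(L_h-1)^2=e^{\|h\|_2^2/\sigma^2}-1\le\frac{4\rho^2}{\sigma^2}.
\]
By the Cauchy--Schwarz inequality, for every vector $\xi$,
\[
\sup_{\|h\|_2\le\rho}\big|\langle\xi,\bar\Phi(x+h)-\bar\Phi(x)\rangle\big|\le\frac{2\rho}\sigma\Big(\E_\zeta\langle\xi,\Phi(x+\sigma\zeta)\rangle^2\Big)^{1/2}.
\]
The coordinates of an admissible $\xi$ are uncorrelated, and $\|\Phi\|_2^2\le k$. So the right side has expectation at most $2\rho\sqrt k/\sigma$. Therefore
\[
\omega(K)\le\frac1\alpha\Big(\frac{4\rho\sqrt k}\sigma+2k\delta\Big)=\frac\varepsilon{200}+\frac\varepsilon{200}=\frac\varepsilon{100},
\]
which proves (b).\qed

\end{document}
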